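# Memory Stack Size versus Dwell Time in Switched MRAC

Claude

*Autonomous unpublished manuscript*

**Abstract—** This work determines how many bits a switched model reference adaptive controller (MRAC) must keep for an inactive subsystem. The plant has $n$ states, $m$ inputs, bounded matched parameters, a controllable reference model and a matched disturbance of size $\delta$. The controller is deterministic, uses certainty equivalence and has one memory slot per subsystem. Its working memory during an active phase is not counted. It must reach a parameter error of order $\delta$ whenever intermittent initial excitation holds, with a small fixed degree and within a fixed amount of active time. As $\delta\to0$, the least slot size, in words of $\log_2(1/\delta)$ bits, tends to $\lfloor (n+m)^2/4\rfloor$ under arbitrary switching. For $n\ge3m$, any small fixed dwell time lowers it to $2m(n-m)$. For a dwell time $\delta^{1/L}$ with integer $L\geq1$, it is $n^2/(2L+2)+O(mn)$. The controller behind the upper bounds keeps the closed loop bounded without excitation.

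## I. INTRODUCTION

A switched plant reveals each subsystem only while that subsystem is active. Classical switched MRAC stops learning during the inactive phases and relies on persistent excitation for parameter convergence [1], [2]. In [3], [4], two layers of filters, the second derived from [5], are saved in a memory stack at switch-out and restored at switch-in. The estimates then converge under intermittent initial excitation (IIE), which allows the information to be collected over many short phases. The price is an information matrix for every subsystem, so each slot of the stack grows quadratically with the state dimension. Concurrent learning [6] has a similar cost. Since a subsystem has only $mn$ unknown parameters, it is natural to ask how much of this memory is necessary.

For regression with unconstrained regressors, quadratic memory cannot be avoided. In [7], a packing of the Grassmannian shows that solving a stream of linear equations to constant accuracy takes $\Omega(n^2)$ bits, even with randomization. Trade-offs between memory and samples for independent Gaussian regressors are proved in [8], [9]. These results do not settle the question for MRAC, where the regressor has to follow the plant dynamics. Metric entropy was brought to system theory in [10], where it measures the cost of describing a system, rather than that of interrupting its identification. In [11], memory is shown to be unnecessary for stabilizing a switched system, a problem that involves no parameter learning.

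The present work shows that the answer depends on how the dwell time $\tau$ compares with the disturbance level $\delta$. Long phases can only produce information that is close to controlled invariant [12], and such information has a short description. Short phases can produce information on an arbitrary subspace. A related constraint on stationary state covariances appears in [13]. In the setting of Section II, and for the ranges of constants given in Theorem 2, the contributions are:

- The exact leading term of the least slot size under a fixed dwell time. It is less than twice the memory needed to hold the estimate itself, unlike the quadratic stacks of [3], [4].
- The exact leading term under arbitrary switching. It is quadratic in $n$, even for a single input.
- The law $n^2/(2L+2)$ for $\tau=\delta^{1/L}$, up to an additive $O(mn)$.

***Notations***: $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\Theta\|_Q=\|\Theta Q^{1/2}\|_F$. $\mathbb B$ is a Euclidean unit ball, $\mathbf e_l$ is a coordinate vector, and $\ell=\log_2(1/\delta)$. The letter $C$ denotes positive constants that do not depend on $\delta$.

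## II. PROBLEM FORMULATION AND PRELIMINARIES

### A. System Description

Consider the switched plant and the common reference model
$$\dot x=Ax+B(u-\Theta_{\sigma(t)}x+w),\qquad \dot x_m=Ax_m+Br,\tag{1}$$
where $x\in\mathbf R^n$, $u\in\mathbf R^m$ and $\sigma(t)\in\{1,\dots,M\}$ are measured, $M\ge2$, and the matrices $\Theta_i\in\mathbf R^{m\times n}$ are unknown. Apart from the disturbance $w$, this is the plant of [4] under its matching conditions, after a known change of input in each subsystem.

The switching instants $0=t_0<t_1<\cdots$ have no finite accumulation point and satisfy $t_{k+1}-t_k\ge\tau$. The value $\tau=0$ means arbitrary switching. The intervals $[t_k,t_{k+1})$ are called *phases*, and the last one may be unbounded.

***Assumption 1***: $A$ is Hurwitz, $B$ has rank $m$, and $(A,B)$ is controllable.

***Assumption 2***: Each $\Theta_i$ lies in the known ball $\Omega=\{\|\Theta\|_F\le\rho\}$, where $\rho>0$, and $\|x(0)\|\le1$. The signals $r,w$ are measurable, with $\|r(t)\|\le1$ and $\|w(t)\|\le\delta\le1/2$.

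### B. Adaptive Control Law

The certainty equivalence law is
$$u=\hat\Theta_{\sigma(t)}(t)\,x+r,\qquad \hat\Theta_i(t)\in\Omega.\tag{2}$$
With $e=x-x_m$ and $\tilde\Theta_i=\hat\Theta_i-\Theta_i$, it gives
$$\dot x=Ax+B(r+w+\tilde\Theta_\sigma x),\qquad \dot e=Ae+B(w+\tilde\Theta_\sigma x).\tag{3}$$

### C. Preliminary Definitions

Let $\mathfrak I_i(t)$ be the indicator of $\sigma(t)=i$. For a gain $k_f>0$, put
$$\dot x_{fi}=\mathfrak I_i\,(-k_fx_{fi}+x),\qquad x_{fi}(0)=0.$$
The filtered regressor of [4] is $I_m\otimes x_{fi}^T$.

***Definition 1***: Subsystem $i$ is $(\gamma,T)$-IIE at time $T_i$ if
$$\int_0^{T_i}\mathfrak I_i\,x_{fi}x_{fi}^T\,dt\ge\gamma I_n,\qquad \int_0^{T_i}\mathfrak I_i\,dt\le T.$$

The window $T$ counts active time only, because the filters of an inactive subsystem are frozen. No bound is placed on $T_i$.

***Definition 2***: A *$b$-bit scheme* has one slot $z_i\in\{0,1\}^b$ per subsystem, with a fixed initial value.

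- During a phase of subsystem $i$, the estimate $\hat\Theta_i(t)\in\Omega$ is a function of $z_i$ and of the past of $(x,u)$ within that phase.
- At switch-out, $z_i$ is replaced by a function of the same data.
- While subsystem $i$ is inactive, $\hat\Theta_i(t)\in\Omega$ is a function of $z_i$.

These functions are deterministic and may also depend on time and on the history of $\sigma$. They are otherwise arbitrary, provided the estimates are measurable in $t$. In particular, learning may continue during inactive phases.

### D. Control Objective

Given $\kappa>0$, the objective is that every solution of (1)–(2) in which subsystem $i$ is $(\gamma,T)$-IIE at some time satisfies
$$\limsup_{t\to\infty}\|\tilde\Theta_i(t)\|_F\le\kappa\delta.\tag{4}$$
Let $b(\delta,\tau)$ be the least $b$ for which a $b$-bit scheme meets this objective for all $i$.

### E. Window Filters

Choose $c_A\geq1$ and $\alpha>0$ with $\|e^{At}\|\le c_Ae^{-\alpha t}$, and define
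$$R=1+c_A(1+3\|B\|/\alpha)\exp(2\rho c_A\|B\|),\qquad \mu=\min\Big\{\tfrac13k_f\sqrt{\gamma/T},\ \tfrac1{8\rho}\Big\}.$$
Choose an integer $K\ge1$ such that
$$2^K>(1+\bar q/\mu^2)^n,\qquad\text{where }\ \bar q=3(1+2KR^2).\tag{5}$$
Finally, put
$$h=\min\Big\{\frac{\mu}{\|A\|R+\|B\|(2\rho R+2)},\ \frac1{MK+1}\Big\}.$$
None of these constants depends on $\delta$ or $\tau$.

A phase is covered by *cells*. These are the intervals $[t_k+jh,t_k+(j+1)h]$ that end before $t_{k+1}$, followed by $[\max\{t_k,t_{k+1}-h\},t_{k+1}]$ if the phase is bounded. Each cell $\Delta$ has length $|\Delta|\in[\min\{\tau,h\},h]$.

The data on a cell are integrated against modulating functions [14], built by the repeated convolution of [15, Sec. 1.3]. Let $N=\lceil\ell\rceil$. Let $\psi$ be the convolution of $N+3$ uniform probability densities of width $|\Delta|/(N+3)$, translated to have support $\Delta$. Then $\psi\in C^{N+1}$, and $\|\psi^{(j)}\|_{L^1}\le(2(N+3)/|\Delta|)^j$ for $j\le N+1$. Define
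$$\lambda=\frac{|\Delta|}{4(N+3)},\qquad \psi_j=(-\lambda)^j\psi^{(j)},\qquad v_j=\int\psi_j\,x\,dt\quad(0\le j\le N+1),$$
$$y_j=\int\psi_j\,u\,dt-(B^TB)^{-1}B^T(\lambda^{-1}v_{j+1}-Av_j)\quad(0\le j\le N),$$
and let $Q_\Delta=\sum_{j=0}^Nv_jv_j^T$. No state derivative is needed.

***Property 1***: Suppose that subsystem $i$ is active and $\|x\|\le R$ on $\Delta$. Then
$$\|y_j-\Theta_iv_j\|\le2^{-j}\delta,\qquad Q_\Delta\le2R^2I_n,\qquad \|x(t)-v_0\|\le\mu\ \ \text{on }\Delta,\tag{6}$$
$$c^TAQ_\Delta A^Tc\le\lambda^{-2}\big(c^TQ_\Delta c+R^2\delta^2\|c\|^2\big)\qquad\text{whenever }B^Tc=0.\tag{7}$$

**Proof**: Integration by parts gives $v_{j+1}=\lambda\int\psi_j\dot x\,dt$, so $y_j=\Theta_iv_j-\int\psi_jw\,dt$. Since $\|\psi_j\|_{L^1}\le2^{-j}$, the first two bounds in (6) follow. The third follows from $h\|\dot x\|\le\mu$. If $B^Tc=0$, then $c^TAv_j=\lambda^{-1}c^Tv_{j+1}$. Summing the squares and using $\|v_{N+1}\|\le R\delta$ gives (7). ∎

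### F. Memory Stack

Call a matrix $Q>0$ *$\Lambda$-invariant* if
$$c^TAQA^Tc\le\Lambda^2\,c^TQc\qquad\text{whenever }B^Tc=0.\tag{8}$$
This is a quantitative form of controlled invariance. For $\tau>0$, set
$$\lambda_*=\frac{\min\{\tau,h\}}{4(N+3)},\qquad \Lambda^2=3\big(\|A\|^2+K(1+R^2)\lambda_*^{-2}\big).$$
Let $\mathcal Q$ be the set of $\Lambda$-invariant matrices with $\delta^2I_n\le Q\le\bar qI_n$. For $\tau=0$, the invariance requirement is dropped, here and below.

The distance between $Q,Q'>0$ is the least $s\geq0$ with $e^{-s}Q\le Q'\le e^sQ$. Put $\epsilon=1/(2K)$, and fix the following finite sets:

- a maximal set $\mathcal N\subset\mathcal Q$ whose pairwise distances exceed $\epsilon$;
- for each $Q_0\in\mathcal N$, a maximal set $\mathcal T(Q_0)\subset\Omega$ whose pairwise distances in $\|\cdot\|_{Q_0}$ exceed $\delta$.

A slot holds the index of a pair $(Q,\hat\Theta)$. This is either the initial pair $(\delta^2I_n,0)$, or a pair $(e^\epsilon Q_0,\Theta_0)$ with $Q_0\in\mathcal N$ and $\Theta_0\in\mathcal T(Q_0)$.

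### G. Parameter Estimation Design

The estimate of each subsystem is the second entry of its pair. At the end of each cell, the pair of the active subsystem is left unchanged if
$$v_0v_0^T\le Q+\mu^2I_n.\tag{9}$$
Otherwise it is updated in three steps.

1. Put $Q'=Q+Q_\Delta$. Let $\Theta'$ minimize $\|\Theta-\hat\Theta\|_Q^2+\sum_{j=0}^N\|y_j-\Theta v_j\|^2$ over $\Theta\in\Omega$.
2. By a fixed rule, pick $Q_0\in\mathcal N$ within distance $\epsilon$ of $Q'$, and $\Theta_0\in\mathcal T(Q_0)$ with $\|\Theta_0-\Theta'\|_{Q_0}\le\delta$.
3. Replace the pair by $(Q^+,\Theta_0)$, where $Q^+=e^\epsilon Q_0$.

Step 2 is possible when $Q'\in\mathcal Q$, and then
$$Q'\le Q^+\le e^{1/K}Q'.\tag{10}$$
The next section shows that $Q'\in\mathcal Q$ always holds.

## III. STABILITY ANALYSIS

***Theorem 1***: *Let Assumptions 1–2 hold, and let $\gamma,T>0$ and $\tau\ge0$. There are $\kappa_0,\delta_0>0$, independent of $\tau$, such that for $\delta\le\delta_0$ the scheme of Section II-G has the following properties.*

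*(i) $\|x(t)\|<R$ for all $t$, with or without excitation.*

*(ii) If subsystem $i$ is $(\gamma,T)$-IIE at $T_i$, then $\|\tilde\Theta_i(t)\|_F\le\kappa_0\delta$ for all $t\ge T_i+h$.*

*(iii) If every subsystem is $(\gamma,T)$-IIE and $T_f=h+\max_iT_i$, then for $t\geq T_f$,*
$$\|e(t)\|\le c_Ae^{-\alpha(t-T_f)}\|e(T_f)\|+c_A\|B\|(1+\kappa_0R)\,\delta/\alpha .$$

**Proof**: Let $t^*\le\infty$ be the first time at which $\|x\|=R$, and consider the cells that end by $t^*$. Put $\beta_0=\rho$ and $\beta_{k+1}=2+4(\beta_k^2+2)^{1/2}$. We claim that after $k\le K$ updates of slot $i$,
$$\delta^2I_n\le Q\le e^{k/K}(1+2kR^2)I_n,\qquad \|\tilde\Theta_i\|_Q\le\beta_k\delta,\tag{11}$$
and that $Q$ is $\Lambda_k$-invariant with $\Lambda_k^2=e^{k/K}\big(\|A\|^2+k(1+R^2)\lambda_*^{-2}\big)$.

The claim is immediate for $k=0$. Assume it for some $k<K$. By (7) and $Q\ge\delta^2I_n$, the matrix $Q'$ satisfies (8) with squared constant $\Lambda_k^2+(1+R^2)\lambda_*^{-2}$. Together with (6), this gives $Q'\in\mathcal Q$, and (10) gives the assertions about $Q^+$.

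The cost in Step 1 is at most $(\beta_k^2+2)\delta^2$ at $\Theta_i$, hence also at $\Theta'$. The triangle inequality gives $\|\Theta'-\Theta_i\|_{Q'}\le2(\beta_k^2+2)^{1/2}\delta$. Step 2 and (10) then give $\|\Theta_0-\Theta_i\|_{Q^+}\le\beta_{k+1}\delta$, which proves the claim.

The updates are counted by determinant doubling, as in [16]. Failure of (9) means that $v_0^T(Q+\mu^2I_n)^{-1}v_0>1$. Each update therefore at least doubles $\det(Q+\mu^2I_n)$. By (5) and (11), each slot is updated fewer than $K$ times.

Set $\delta_0=1/(2\beta_K)$ and $\kappa_0=\beta_K/\mu$. For a time $t$, let $\Delta(t)$ be the first cell of its phase that ends after $t$. This cell contains $t$, and the estimate does not change between $t$ and the end of the cell. For $t<t^*$ there are two cases.

***Case 1***: $\Delta(t)$ ends by $t^*$ and satisfies (9). Then $\|\tilde\Theta_\sigma v_0\|\le\beta_K\delta+2\rho\mu$. By (6), $\|\tilde\Theta_\sigma x(t)\|\le\beta_K\delta+4\rho\mu\le1$.

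***Case 2***: $\Delta(t)$ causes an update or ends after $t^*$. These times form a set $\mathcal E$ of measure at most $(MK+1)h\le1$. On this set, $\|\tilde\Theta_\sigma x\|\le2\rho\|x\|$.

From (3), for $t\le t^*$,
$$\|x(t)\|\le c_A(1+3\|B\|/\alpha)+2\rho c_A\|B\|\int_{\mathcal E\cap[0,t]}\|x\|\,ds.$$
Gronwall's inequality gives $\|x(t)\|\le R-1$. Hence $t^*=\infty$, which proves (i).

For (ii), let $c$ be a unit vector. By Definition 1, $|c^Tx_{fi}|$ reaches $\sqrt{\gamma/T}$ on $[0,T_i]$. Over a finite window the filter has peak gain below $1/k_f$, so $|c^Tx(t)|\ge3\mu$ at some active time $t\le T_i$. By (6), the cell $\Delta(t)$ has $|c^Tv_0|\ge2\mu$.

Once this cell has been processed, its $v_0$ satisfies (9) at all later times, because $Q$ never decreases. Thus $Q\ge3\mu^2I_n$ from time $T_i+h$ on, and (11) gives (ii). Statement (iii) follows from (i), (ii) and (3). ∎

## IV. MEMORY ANALYSIS

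Define
$$d(p)=\max_{j\in\{0,\dots,p\}}(n-j)(m+j).$$
Then $d(n)=\lfloor(n+m)^2/4\rfloor$. Also, $d(m)=2m(n-m)$ if $n\ge3m$, and $d(m)=d(n)$ otherwise.

***Theorem 2***: *Let Assumptions 1–2 hold and fix $T>0$. There is $\gamma_0>0$ such that, for every fixed $\gamma\in(0,\gamma_0]$ and every fixed $\kappa\ge\kappa_0$, with $\kappa_0$ from Theorem 1, the following hold as $\delta\to0$.*

*(a) If $0\le\tau\le\delta$, then $b(\delta,\tau)=d(n)\,\ell+O(\log\ell)$.*

*(b) If $\tau\in(0,T/(2n)]$ is fixed, then $b(\delta,\tau)=d(m)\,\ell+O(\log\ell)$.*

*(c) If $\tau=\delta^{1/L}$ for a fixed integer $L\ge1$, then*
$$\Big(\frac{n^2}{2(L+1)}-\frac n2\Big)\ell-O(1)\ \le\ b(\delta,\tau)\ \le\ \Big(\frac{n^2}{2(L+1)}+3mn\Big)\ell+O(\log\ell).$$

*The upper bounds hold for every $\gamma>0$, and the one in (b) holds for every fixed $\tau>0$.*

### A. Proof of the Upper Bounds

By Theorem 1, it is enough to count the pairs that a slot can hold. Write $\mathcal S_p$ for the set of $p\times p$ matrices with all singular values in $[\delta/C,C]$, where $C$ may be enlarged as needed. Let $\mathcal X$ be the set of $X\in\mathcal S_n$ such that
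$$\operatorname{im}(AX-XS)\subset\operatorname{im}B\qquad\text{for some }S\text{ with }\|S\|\le2\Lambda.\tag{12}$$
For $\tau=0$, put $\mathcal X=\mathcal S_n$.

***Lemma 1***: *The number of pairs is at most $1+C\delta^{-mn}\mathcal I$, where*
$$\mathcal I=\int_{\mathcal X}|\det X|^{m-n}dX.$$

**Proof**: The $\|\cdot\|_{Q_0}$-balls of radius $\delta/2$ around the points of $\mathcal T(Q_0)$ are disjoint. Since $Q_0\ge\delta^2I_n$, they lie in a Frobenius ball of radius $\rho+1/2$. Hence $|\mathcal T(Q_0)|\le C\delta^{-mn}(\det Q_0)^{m/2}$.

Attach to $Q_0\in\mathcal N$ the set of matrices $X=Q_0^{1/2}\Gamma$ with $\|\Gamma-I_n\|\le\epsilon_1$. For a small constant $\epsilon_1$, each $XX^T$ is within distance $\epsilon/2$ of $Q_0$. The attached sets are therefore disjoint, and $\|X^TA^Tc\|\le2\Lambda\|X^Tc\|$ whenever $B^Tc=0$.

Define $S^T$ by $S^TX^Tc=X^TA^Tc$ for these $c$, and by zero on the orthogonal complement of $X^T\ker B^T$. This shows that $X\in\mathcal X$. The integral of $|\det X|^{m-n}$ over the set attached to $Q_0$ is a positive constant times $(\det Q_0)^{m/2}$. Summing over $\mathcal N$ proves the lemma. ∎

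In terms of the singular values $s_1\ge\dots\ge s_p$, Lebesgue measure on $p\times p$ matrices has density proportional to $\prod_{i<j}(s_i^2-s_j^2)$ [17]. Bound each factor by $s_i^2$ and integrate in the variables $\log s_i$. For any function $\varphi(s)\ge0$, this gives
$$\int_{\mathcal S_p}\varphi\,|\det D|^{m-n}dD\le C\ell^p\sup_s\ \varphi(s)\prod_{i=1}^ps_i^{2(p-i)+1+m-n}.\tag{13}$$

For $\varphi=1$, the logarithm of the product is linear in the $\log s_i$. It is therefore largest at a vertex, where the last $j$ singular values equal $\delta/C$ and the others equal $C$. The product there has order $\delta^{j(j+m-n)}$. Since $j(j+m-n)=mn-(n-j)(m+j)$,
$$J_p:=\int_{\mathcal S_p}|\det D|^{m-n}dD\le C\ell^p\delta^{mn-d(p)}.\tag{14}$$

***Case (a)***: The scheme designed for $\tau=0$ works for every $\tau$, and it has $\mathcal I=J_n$. Lemma 1 and (14) give the bound.

***Case (b)***: By the Brunovský form [18], there are state coordinates $x=(x^1,\dots,x^\nu)$, with block sizes $n_1\le\dots\le n_\nu=m$, that have two properties:

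- $\operatorname{im}B$ is the last block;
- for $j<\nu$, the $j$th block of $Ax$ consists of the first $n_j$ entries of $x^{j+1}$.

Passing to these coordinates changes only constants.

Split $X$ into row blocks $X_1,\dots,X_\nu$, and let $X_{\le j}$ consist of the first $j$ blocks. Put $\omega_j=\det(X_{\le j}X_{\le j}^T)^{1/2}$, with $\omega_j=1$ for $j\le0$. Condition (12) says that the first $n_{j-1}$ rows of $X_j$ equal $X_{j-1}S$, for $2\le j\le\nu$.

Take two members of $\mathcal X$ with the same $X_{\le j-1}$, and let $S,S'$ be their matrices in (12). Then $X_{\le j-2}(S-S')=0$. The first $n_{j-1}$ rows of their $j$th blocks therefore differ by $X_{j-1}^\perp(S-S')$. Here $X^\perp_{j-1}$ is $X_{j-1}$ with its rows projected onto the orthogonal complement of the rows of $X_{\le j-2}$. The product of its singular values is $\omega_{j-1}/\omega_{j-2}$.

The remaining rows of $X_j$ are bounded. Consequently, given $X_{\le j-1}$ and a unit vector $q$,
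$$X_jq\ \text{ lies in a set of volume at most }\ C\Lambda^m\,\omega_{j-1}/\omega_{j-2}.\tag{15}$$
This also holds for $j=1$.

Integrate over $X_\nu$ first. Let the columns of $Z$ be an orthonormal basis of $\ker X_{\le\nu-1}$, and put $D=X_\nu Z$. Then $|\det X|=\omega_{\nu-1}|\det D|$. Also $D\in\mathcal S_m$, because $XZ$ is $D$ preceded by zero rows. Apply (15) to $n-m$ orthonormal vectors orthogonal to $Z$. The integral over $X_\nu$ is then at most
$$\omega_{\nu-1}^{m-n}\big(C\Lambda^m\omega_{\nu-1}/\omega_{\nu-2}\big)^{n-m}J_m\le C\Lambda^{mn}J_m\,\omega_{\nu-2}^{-n}.$$

For $j=\nu-1,\dots,1$ in turn, (15) shows that integrating $\omega_{j-1}^{-n}$ over the admissible $X_j$ gives at most $C\Lambda^{mn}\omega_{j-2}^{-n}$. Hence $\mathcal I\le C\Lambda^{mn\nu}J_m$. For fixed $\tau$ we have $\Lambda\le C\ell$, so Lemma 1 and (14) give the bound.

***Case (c)***: Here $\Lambda\le C\ell\delta^{-1/L}$. Let $\mathcal K$ be the set of pairs $(\Gamma,F)\in\mathbf R^{n\times n}\times\mathbf R^{m\times n}$ with $\|\Gamma-I_n\|\le1/2$ and $\|F\|\le1$. Replace $X$ by $\Gamma X$ in $\mathcal I$ and average over $\mathcal K$. This gives
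$$\mathcal I\le C\int_{\mathcal S_n}\pi(X)|\det X|^{m-n}dX,\qquad \pi(X)=\operatorname{vol}\{(\Gamma,F)\in\mathcal K:\Gamma X\in\mathcal X\}.$$

The map $\Phi(\Gamma,F)=\Gamma^{-1}(A+BF)\Gamma$ is a submersion. Indeed, up to conjugation by $\Gamma$, the range of its derivative consists of all matrices $(A+BF)Z-Z(A+BF)+BF'$. A matrix $Y$ that annihilates this range under the trace pairing commutes with $A+BF$ and has $YB=0$. Controllability then forces $Y=0$. Since $\mathcal K$ is compact, $\operatorname{vol}(\mathcal K\cap\Phi^{-1}(\mathcal G))\le C\operatorname{vol}\mathcal G$ for every Borel set $\mathcal G$.

Suppose that $\Gamma X\in\mathcal X$, and put $G=\Phi(\Gamma,F)$. By (12), $GX-XS$ has rank at most $m$ and norm at most $C\Lambda$. Fix a $\delta$-net of the orthogonal projectors of rank $n-m$, with at most $C\delta^{-m(n-m)}$ elements. For some $P$ in this net, $E=P(GX-XS)$ has norm at most $C\Lambda\delta$. Thus
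$$PGX=PX(S+X^{-1}E),\qquad \|S+X^{-1}E\|\le C\Lambda.$$

Let $q_i$ be the $i$th left singular vector of $X$. Then $PGq_i\in(C\Lambda/s_i)PX\mathbb B$ and $\|Gq_i\|\le C$. The semi-axes of $PX\mathbb B$ are at most $s_1,\dots,s_{n-m}$. For a given $P$, the vector $Gq_i$ is therefore confined to a set of volume at most $C\prod_{j\le n-m}\min\{1,\Lambda s_j/s_i\}$. Multiplying over $i$ and summing over $P$ gives
$$\pi(X)\le C\delta^{-m(n-m)}\prod_{i<j\le n-m}\min\{1,\Lambda s_j/s_i\}.$$

For $p=n$, the product in (13) equals $\prod_{i<j}(s_i/s_j)\prod_is_i^m$. At most $mn$ pairs have $j>n-m$, and each contributes at most $C/\delta$. Each $s_i$ is within a constant factor of $\delta^{a_i}$ for some $a_i\in[0,1]$. It follows that
$$\mathcal I\le C\ell^{\,n+n^2}\delta^{-2mn-\Sigma},\qquad \Sigma=\max_{a\in[0,1]^n}\sum_{i<j}\min\{|a_i-a_j|,1/L\}.$$

To bound $\Sigma$, cut $[0,1]$ by a uniformly shifted grid of spacing $1/L$. The points $a_i,a_j$ are separated with probability $L\min\{|a_i-a_j|,1/L\}$. Almost surely there are $L+1$ pieces, so at most $\frac{n^2}2\cdot\frac L{L+1}$ pairs are separated. Hence $\Sigma\le n^2/(2L+2)$, and Lemma 1 gives the bound. ∎

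### B. Proof of the Lower Bounds

As in [7], the data first reveal the parameter on one subspace and then on a complementary one. Here the data must also be produced by the closed loop, and each phase leaks information outside the intended subspace.

Put $\bar T=T/(2n)$ and fix $k\in\{1,\dots,n\}$. Two kinds of experiment are treated together:

- *long phases*: $\tau\le\bar T$ is fixed, $k\ge n-m$, and $L$ is set to $1$;
- *short phases*: $\tau=\delta^{1/L}\le\bar T$, and $k$ is unrestricted.

For both kinds, we show that a scheme satisfying (4) has
$$b\ \ge\ k\Big(n+m-\frac{(L+1)k}2\Big)\ell-C.\tag{16}$$

***Step 1 (Experiments)***: By pole placement, choose $F_0$ such that $A+BF_0$ has real eigenvalues. Let $W$ be an invariant subspace of $A+BF_0$ of dimension $n-k$. Use orthonormal coordinates in which $W=\{0\}\times\mathbf R^{n-k}$, and put
$$X_Y=\begin{bmatrix}I_k\\Y\end{bmatrix},\qquad Y\in\mathcal Y,$$
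where $\mathcal Y\subset\mathbf R^{(n-k)\times k}$ is a fixed closed ball of positive radius.

For long phases, choose $\mathcal Y$ so that $[X_Y\ \ B]$ has rank $n$ throughout. This is possible because the rank condition holds for generic $Y$ when $k+m\ge n$. Then $AX_Y+BU_Y=X_YS_Y$ for some $U_Y,S_Y$ that are continuous in $Y$.

Subsystem 1 is active during $n$ *segments*, indexed by $l$. With $t$ measured from the start of a phase and $\eta>0$ small, they are as follows.

- For $l\le k$ and long phases: one phase of length $\bar T$, with $x=\eta X_Ye^{S_Yt}\mathbf e_l$.
- For $l\le k$ and short phases: $\lceil\bar T/\tau\rceil$ phases of length $\tau$, each with $x=\eta e^{At}X_Y\mathbf e_l$.
- For $l>k$: one phase of length $\bar T$, with $x=\eta e^{(A+BF_0)t}\mathbf e_l\in W$.

Each piece solves $\dot x=Ax+B\bar u$ for a suitable $\bar u$. Start from $x(0)=0$. Precede every phase of subsystem 1 by a phase of subsystem 2, of length $\bar T$, in which $\bar u$ steers $x$ to the required point. After the last segment, subsystem 2 stays active with $\bar u=0$. By Assumption 1, $\|x\|+\|\bar u\|\le C\eta$ throughout. The switching signal does not depend on $Y$.

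A *label* is a pair $(Y,\Theta)$ with $Y\in\mathcal Y$, $\|\Theta\|_F\le\rho/2$ and $\Theta W=0$. Call $\Theta_1\in\Omega$ *compatible* with the label if $\|(\Theta_1-\Theta)x\|\le\delta$ on the first $k$ segments. For such a $\Theta_1$, and with $\Theta_2=0$, set
$$(u,w)=\begin{cases}(\bar u+\Theta x,\ (\Theta_1-\Theta)x)&\text{on the first }k\text{ segments},\\(\bar u+\Theta_\sigma x,\ 0)&\text{at all other times}.\end{cases}$$
Run the scheme on $(\sigma,x,u)$ and put $r=u-\hat\Theta_\sigma x$. Then (1)–(2) hold. Moreover, $\|r\|\le\|\bar u\|+2\rho\|x\|\le1$ once $\eta$ is fixed small enough, independently of $L$, $\tau$ and $\kappa$.

***Step 2 (Excitation)***: The total active time of subsystem 1 is at most $T$. Regard $x$ as a function of this active time, on $[0,n\bar T]$. For long phases, call this function $x_Y$. For short phases, it converges in $L^1$ as $\delta\to0$, uniformly in $Y$, to a function $x_Y$ that equals $\eta X_Y\mathbf e_l$ on the $l$th segment for $l\le k$.

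In both cases, $x_Y$ is piecewise continuous and depends continuously on $Y$. Its values at the starts of the segments span $\mathbf R^n$. If the filtered version of $c^Tx_Y$ vanishes identically, then so does $c^Tx_Y$, and hence $c=0$.

By compactness of $\mathcal Y$, the filtered Gramians of the functions $x_Y$ are at least $2\gamma_0I_n$ for some $\gamma_0>0$. One $\gamma_0$ serves for all $k$, and it is independent of $L$, $\tau$ and $\kappa$. For small $\delta$, subsystem 1 is therefore $(\gamma_0,T)$-IIE in every experiment.

After the first $k$ segments, the content of slot 1 depends only on the label. The data on the later segments depend only on the restriction of $\Theta_1$ to $W$. Hence (4) implies the following.

(∗) *If two labels leave the same content in slot 1, and parameters $\Theta_1,\Theta_1'$ compatible with the respective labels agree on $W$, then $\|\Theta_1-\Theta'_1\|_F\le2\kappa\delta$.*

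***Step 3 (Packing)***: Put $\zeta=\delta^{1/L}$ and define the norm
$$p_Y(c)=\max\Big\{\delta\|c\|,\ \max_{0\le j<L}\zeta^j\|c^TA^jX_Y\|\Big\}.$$
On the first $k$ segments,
$$|c^Tx(t)|\le Cp_Y(c).\tag{17}$$
For long phases, this holds because $x\in\operatorname{im}X_Y$. For short phases, it follows from Taylor's formula for $e^{At}$, whose remainder of order $L$ is at most $C\tau^L=C\delta$.

Let $H>1$ be a constant, to be chosen in Step 4. Call $Y,Y'$ *close* if $p_{Y'}\le H^Lp_Y$ and $p_Y\le H^Lp_{Y'}$. For $c^T=q^T[-Y\ \ I_{n-k}]$, we have $c^TX_Y=0$ and $c^TX_{Y'}=q^T(Y'-Y)$. If $Y'$ is close to $Y$, a comparison of support functions shows that each column of $Y'-Y$ lies in
$$H^L\Big(C\delta\,\mathbb B+\sum_{j=1}^{L-1}\zeta^j\,[-Y\ \ I_{n-k}]A^jX_Y\,\mathbb B\Big).$$

This set is covered by $C\prod_{j=1}^{L-1}(\zeta^j/\delta)^k=C\delta^{-k(L-1)/2}$ balls of radius $C\delta$ in $\mathbf R^{n-k}$. The matrices close to $Y$ thus have volume at most $C\delta^{k(n-(L+1)k/2)}$. A maximal set $\mathcal Y_0\subset\mathcal Y$ with no two members close therefore has at least $C^{-1}\delta^{-k(n-(L+1)k/2)}$ elements.

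Choose also at least $C^{-1}\delta^{-mk}$ admissible values of $\Theta$ at pairwise Frobenius distance at least $3\kappa\delta$. To prove (16), it remains to show that the labels formed from these two sets leave distinct contents in slot 1.

***Step 4 (Separation)***: Take two distinct labels $(Y,\Theta)$ and $(Y',\Theta')$. If $\Theta\ne\Theta'$, apply (∗) with $\Theta_1=\Theta$ and $\Theta'_1=\Theta'$. It shows that the contents differ.

Now let $\Theta=\Theta'$. After exchanging $Y$ and $Y'$ if necessary, there is $c$ with $p_Y(c)=1$ and $p_{Y'}(c)>H^L$. In the rest of this step, constants do not depend on $H$. Put
$$c_j=\zeta^j(A^T)^jc,\qquad f_j=\|c_j^TX_{Y'}\|.$$
For $L\le j<2L$, we have $\|c_j\|\le C\delta\|c\|\le C$. Hence $f_j\le C$ for these $j$, and $p_Y(c_j)\le C$ for $j<L$.

Some $j<L$ has $f_j>H^L$. Take the largest $j<L$ with $f_j>H^{L-j}$. Then $f_j>H$, and $f_j>Hf_i$ for $j<i<L$. The vector $g=c_j/f_j$ therefore satisfies
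$$p_Y(g)\le C/H,\qquad \|g^TX_{Y'}\|=1,\qquad \zeta^i\|g^TA^iX_{Y'}\|\le C/H\quad(1\le i<L).$$

Let $\xi^T=[\,g^TX_{Y'}\ \ 0\,]$ and $g'=g-\xi$. Then $\|\xi\|=1$, $\xi\perp W$ and $g'^TX_{Y'}=0$. Consequently $p_{Y'}(g')\le C/H+C\zeta$. Define
$$\Theta_1=\Theta+3\kappa\delta\,\mathbf e_1g^T,\qquad \Theta'_1=\Theta+3\kappa\delta\,\mathbf e_1g'^T.$$
Fix $H$ large, and then take $\delta$ small. Since $\delta\|g\|\le p_Y(g)$ and $\delta\|g'\|\le p_{Y'}(g')$, both matrices lie in $\Omega$. By (17), each is compatible with its label. They agree on $W$ and are at distance $3\kappa\delta$, so the contents differ by (∗). This proves (16).

***Step 5 (Choice of $k$)***: For (a), use short phases with $L=1$, which are admissible for every $\tau\le\delta$, and maximize (16) over $k$. For (b), use long phases and maximize over $k\ge n-m$.

For (c), take $k=\lfloor n/(L+1)\rfloor$ and put $\chi=n/(L+1)-k$. Since $\chi\le\min\{1,n/(L+1)\}$,
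$$k\Big(n-\frac{(L+1)k}2\Big)=\frac{n^2}{2(L+1)}-\frac{L+1}2\chi^2\ge\frac{n^2}{2(L+1)}-\frac n2 .$$
If $k\ge1$, (16) gives the lower bound in (c). If $k=0$, that bound is trivial. This completes the proof of Theorem 2. ∎

***Remark***: Part (c) identifies the quadratic term but leaves an additive gap of order $mn$. The experiments with short phases take elapsed time of order $1/\tau$, so their lower bounds depend on counting the IIE window in active time. The upper bounds concern storage only, and no efficient way to search the sets of Section II-F is claimed.

## V. NUMERICAL ILLUSTRATION

The table evaluates the leading coefficients of Theorem 2, in words of $\ell$ bits per subsystem. The last column is $n(n+1)/2+mn$, the number of distinct entries in the second layer filters of [4].

| $(n,m)$ | Unknowns $mn$ | Fixed dwell time | Arbitrary switching | Filters of [4] |
|---|---|---|---|---|
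| $(2,1)$ | 2 | 2 | 2 | 5 |
| $(5,1)$ | 5 | 8 | 9 | 20 |
| $(20,1)$ | 20 | 38 | 110 | 230 |
| $(50,2)$ | 100 | 192 | 676 | 1375 |

To leading order, a slot the size of the estimate suffices exactly when $n\le m+1$, which includes the dimensions simulated in [4]. A fixed dwell time lowers the leading coefficient exactly when $n\ge3m+2$.
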